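# The Complexity of Policy Stationarity at All States Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

When action values are smooth but nonconvex, policy mirror descent makes each state $\epsilon$-stationary within $O(\epsilon^{-2})$ iterations. The iteration at which this happens depends on the state. We ask what it costs to find one policy that is $\epsilon$-stationary at all states, when actions have dimension $d$ and each oracle round probes one action at every state in parallel. We first show that $\Omega(\epsilon^{-d/2})$ rounds are necessary for every positive discount factor, even for randomized methods that know the transition kernel. We then give a model-based method that matches this bound up to logarithmic factors. Simultaneous stationarity thus has the same complexity exponent as global optimality. If the kernel is also smooth in the action, the two problems separate: $\Omega(\epsilon^{-d/3})$ rounds are necessary, and $\tilde O(\epsilon^{-d/3-4/9})$ rounds of policy evaluation suffice. None of the bounds depends on the state space.

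## 1. Introduction

A Markov decision process (MDP) couples one optimization problem per state through a common value function. In the discounted case, this coupling adds little to the number of iterations needed. Policy iteration reaches $\epsilon$-optimality at all states after $O(\log(1/\epsilon))$ sweeps, however many states there are. For finite action sets, policy mirror descent (PMD) also converges linearly [11], and it can do so at all states at once [9].

With continuous actions, the statewise problems are usually nonconvex, and one settles for stationarity. Ju and Lan [8] extended PMD to general state and action spaces and introduced a statewise notion of a stationary policy. They showed that for every state $s$, some iterate $\pi_{\bar k(s)}$ among the first $k$ is $O(k^{-1/2})$-stationary at $s$ [8, Section 3.1]. They noted that the index $\bar k(s)$ varies with $s$, and suggested using different iterates at different states. The same index appears in their analysis of policy dual averaging (PDA) and in the later work of Gao, Ju, Lan and Tong [6]. However, a policy assembled from several iterates has its own action-value function, about which these results say nothing.

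For a single smooth function, stationarity is much cheaper than global optimality. Global $\epsilon$-optimality in dimension $d$ takes $\Theta(\epsilon^{-d/2})$ queries [12]. Stationarity takes $O(\epsilon^{-2})$ queries in every dimension, which is optimal in high dimension [4]. The fixed-dimensional problem was studied in [17, 3, 7], and most of its exponents were recently determined by Ou, Paudice and Wang [14]. None of them exceeds two.

This paper asks whether that advantage survives when one policy must be stationary at every state. We count *rounds*, each of which probes one action at every state, so that a large state space is not itself an obstacle. An *evaluation round* returns exact action values and their gradients. A *model round* returns the local cost and transition law. The only bound known to us that is independent of the state space comes from solving the MDP globally to accuracy $\epsilon^2$, which takes $\tilde O(\epsilon^{-d})$ rounds.

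Our first contribution is a lower bound that is exponential in $d$. We construct MDPs in which the stationary actions at a state are located by the values of its successors. Those values become visible only after the successors have found their own stationary actions. The signal is restored at each state, so discounting does not weaken it along a chain.

Our second contribution consists of three methods. The first applies a statewise form of Ekeland's principle on shrinking regions and attains the exponent $d/2$ with model rounds. The second uses only evaluation rounds. The third applies to smooth kernels and is polynomially faster than global optimization for every $d\ge3$. The table gives the exponents of $1/\epsilon$ for fixed $d$ and discount factor $\gamma$, ignoring logarithms. The last three rows are new.

| Goal | Information | Lower | Upper |
|---|---|---|---|
| Stationarity with index $\bar k(s)$ [8] | evaluation | – | $2$ |
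| Global optimality | either | $d/2$ | $d/2$ |
| Stationarity at all states | model, or evaluation with known kernel | $d/2$ | $d/2$ |
| Stationarity at all states | evaluation | $d/2$ | $(1+\log_2(1+\gamma))\,d/2$ |
| Stationarity at all states, smooth kernel | either | $d/3$ | $d/3+4/9$ |

Section 2 states the problem and collects basic estimates. Section 3 proves the lower bound. Sections 4 and 5 treat general and smooth kernels, respectively, and Section 6 discusses the remaining gaps.

### 1.1. Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is a closed ball. The action space is $\mathcal A=B(0,1)\subset\mathbb R^d$, and $\operatorname{proj}$ is the projection onto it. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathcal A$. We write
$$\operatorname{gap}(f,x):=\max_{a\in\mathcal A}\langle\nabla f(x),x-a\rangle .$$
Throughout, $\epsilon\in(0,1]$, $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$. The letter $C$ denotes constants that depend only on $\gamma$.

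## 2. Problem of Interest

### 2.1. Markov Decision Processes and Oracles

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ with a Borel state space $\mathcal S$ and a measurable cost $c:\mathcal S\times\mathcal A\to[0,1]$. Put $\mathcal Pv(s,a):=\int v(s')\,\mathcal P(ds'|s,a)$. A policy is a measurable map $\pi:\mathcal S\to\mathcal A$. Its value, action-value and advantage functions are the bounded solutions of
$$V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi=c+\gamma\mathcal PV^\pi,\qquad \psi^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).$$
We always assume the following.

**(A)** For every $\pi$ and $s$, the function $Q^\pi(s,\cdot)$ is $1$-smooth.

This implies the curvature and smoothness conditions under which [8] derives stationarity. Other constants are handled by rescaling the cost. We also consider a condition on the kernel, with a parameter $\Lambda\in[1,\infty]$.

**(B)** For every $s$ and every measurable $v$ with $|v|\le1$, the function $\mathcal Pv(s,\cdot)$ is $\Lambda$-Lipschitz and $\Lambda$-smooth.

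The value $\Lambda=\infty$ means that (B) is not imposed. A finite $\Lambda$ arises, for example, when the dynamics have bounded first and second action derivatives and fixed nondegenerate Gaussian noise is added.

We call $\pi$ *uniformly $\epsilon$-stationary* if
$$G^\pi(s):=\operatorname{gap}\big(Q^\pi(s,\cdot),\pi(s)\big)\le\epsilon\qquad\forall s\in\mathcal S. \tag{2.1}$$
At a single state, this is the stationarity condition of [8].

A method knows $\mathcal S,d,\gamma,\Lambda$ and $\epsilon$, and learns about the MDP in one of two ways.

- In an *evaluation round*, it submits policies $\pi$ and $\sigma$. It receives $Q^\pi(s,\sigma(s))$ and $\nabla_aQ^\pi(s,\sigma(s))$ for all $s$.
- In a *model round*, it submits a policy $\sigma$. It receives, for all $s$, the germs of $c(s,\cdot)$ and $\mathcal P(\cdot|s,\cdot)$ at $\sigma(s)$. These determine their values and all existing derivatives there.

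Computation between rounds is free. Let $N_{\rm ev}(\epsilon,\Lambda)$ be the least $T$ such that, for every $\mathcal S$, some randomized method with $T$ evaluation rounds achieves (2.1) with probability at least $1/2$ on each MDP satisfying (A) and (B). Define $N_{\rm mod}(\epsilon,\Lambda)$ in the same way for model rounds. Two model rounds, at $\pi$ and at $\sigma$, determine the answer to an evaluation round. Hence $N_{\rm mod}\le2N_{\rm ev}$. All methods presented below are deterministic.

### 2.2. Performance Difference and Discretization

The first lemma is a form of the performance difference identity [10], [8, Lemma 2.1].

**Lemma 2.1.** *For policies $\pi,\sigma$, let $g(s)=\psi^\pi(s,\sigma(s))$. Then $H\inf g\le V^\sigma-V^\pi\le H\sup g$. If $g\le0$ everywhere, then $V^\sigma-V^\pi\le g$.*

*Proof.* Let $\mathcal P^\sigma$ be the transition operator under $\sigma$. Then $V^\sigma-V^\pi=g+\gamma\mathcal P^\sigma(V^\sigma-V^\pi)$, so $V^\sigma-V^\pi=\sum_{t\ge0}\gamma^t(\mathcal P^\sigma)^tg$. ∎

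**Lemma 2.2.** *Let $f$ be $L$-smooth with $L\ge1$, and let $x\in\mathcal A$.*

*(a) If $\operatorname{gap}(f,x)>\epsilon$, then $y=\operatorname{proj}(x-\nabla f(x)/L)$ satisfies $f(y)\le f(x)-\epsilon^2/(8L)$.*

*(b) If $f\ge f(x)-\theta$ on $\mathcal A\cap B(x,\ell)$ with $0<\ell\le2$, then $\operatorname{gap}(f,x)\le2\theta/\ell+L\ell$.*

*Proof.* The model $m(w)=\langle\nabla f(x),w-x\rangle+\frac L2\|w-x\|^2$ bounds $f(w)-f(x)$ from above and is minimized over $\mathcal A$ at $y$. If $a$ attains the gap and $\tau\in[0,1]$, then
$$m(x+\tau(a-x))\le-\tau\operatorname{gap}(f,x)+2L\tau^2.$$
Take $\tau=\epsilon/(4L)$ for (a) and $\tau=\ell/2$ for (b). ∎

These lemmas recover the guarantee of [8] for the linearized PMD step $\pi_{k+1}(s)=\operatorname{proj}(\pi_k(s)-\nabla_aQ^{\pi_k}(s,\pi_k(s)))$. Each state violates (2.1) in at most $8H/\epsilon^2$ iterations. This does not prevent some state from violating it in every iteration.

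We next need a net whose error is of second order, including at the boundary.

**Lemma 2.3.** *For $h\in(0,1]$ there is a finite set $X_h\subset\mathcal A$, with at most $2(1+2R/h)^d$ points in any ball of radius $R$, that has the following property. For all $\pi,s,a$, some $x\in X_h$ satisfies*
$$\|x-a\|\le4h,\qquad Q^\pi(s,x)\le Q^\pi(s,a)+17Hh^2 .$$

*Proof.* Let $X_h$ be the union of a maximal $h$-separated subset of $\mathcal A$ and one of the unit sphere. The count follows by comparing volumes.

Put $f=Q^\pi(s,\cdot)$, which takes values in $[0,H]$. For a unit vector $u$ we have $H\ge f(u)-f(-u)\ge2\langle\nabla f(0),u\rangle-1$. Hence $\|\nabla f\|\le(H+3)/2\le2H$ on $\mathcal A$. Write $\nabla f(a)=-\|\nabla f(a)\|e$ with $\|e\|=1$. By smoothness, it suffices to find $x\in X_h$ with $\|x-a\|\le4h$ and $\langle e,x-a\rangle\ge-9h^2/2$.

If $a+he\in\mathcal A$, any net point within $h$ of $a+he$ works. Otherwise $y=a+te$ lies on the sphere for some $t\in[0,h]$. For $d=1$, take $x=y$. For $d\ge2$, write $e=e_1y+e_2w$ with a unit vector $w\perp y$ and $e_2\ge0$. Choose a net point $x$ on the sphere within $h$ of $\sqrt{1-h^2}\,y+hw$. Then $\langle w,x\rangle\ge0$ and $\|x-y\|\le3h$, so
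$$\langle e,x-a\rangle\ge\langle e,x-y\rangle\ge-|\langle y,x-y\rangle|=-\tfrac12\|x-y\|^2\ge-\tfrac92h^2.\qquad∎$$

A *menu* of size $n$ is a list of $n$ policies, and $M(s)$ denotes the set of their actions at $s$. Shorter lists are padded by repetition. Ties are always broken in a fixed order, which keeps all policies below measurable.

**Lemma 2.4.** *(a) Let a menu of size $n$ contain $\pi_0$, and let $\eta\in(0,H)$. In $n\lceil H\ln(H/\eta)\rceil$ evaluation rounds one can find $\pi$ with $\pi(s)\in M(s)$, $V^\pi\le V^{\pi_0}$, and $\psi^\pi(s,x)\ge-\eta$ for all $s$ and $x\in M(s)$.*

*(b) Let $h\in(0,1)$. In $2(3/h)^d\lceil2H\ln(1/h)\rceil$ evaluation rounds one can find $\hat\pi$ with*
$$\psi^{\hat\pi}\ge-18Hh^2\quad\text{and}\quad V^\sigma\ge V^{\hat\pi}-18H^2h^2\ \text{ for every policy }\sigma. \tag{2.2}$$

*Proof.* Run policy iteration on the menu [15], at $n$ rounds per step. Let $\mathcal T$ be the Bellman operator of the menu and $V_M$ its fixed point. Lemma 2.1 gives $V_M\le V^{\pi_{k+1}}\le\mathcal TV^{\pi_k}\le V^{\pi_k}$, so $V^{\pi_k}-V_M\le\gamma^kH$. Since $Q^{\pi_k}(s,x)\ge V_M(s)$ for $x\in M(s)$, part (a) follows. For (b), take $M(s)=X_h$ and $\eta=Hh^2$, and apply Lemmas 2.3 and 2.1. ∎

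Part (b) gives global $\epsilon$-optimality in $\tilde O(\epsilon^{-d/2})$ rounds. This exponent is optimal already for one state [12].

## 3. Lower Complexity Bound

Our construction combines the hidden wells and resisting oracle of [12] with the idea of revealing one link of a chain per query, as in [4]. Here the links are states. The kernel that connects them is a discrete version of Crofton's formula, which expresses a distance as a measure of separating hyperplanes.

### 3.1. The Hard Instances

Set
$$h=\max\Big\{\Big(\frac{288\epsilon}{\gamma}\Big)^{1/2},\Big(\frac{288\epsilon}{\gamma\Lambda}\Big)^{1/3}\Big\},\qquad\delta=\frac{h^2}3,\qquad\kappa=\frac{\min\{1,\Lambda h\}}4,$$
so that
$$\gamma\kappa\delta/24\ge\epsilon. \tag{3.1}$$
Assume $h<1/60$, since Theorem 3.3 below is otherwise trivial. We use three further objects.

- The function $\phi(x)=\int_{-\infty}^x(1-|y|)_+\,dy$, which is $0$ for $x\le-1$ and $1$ for $x\ge1$.
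- The index set $J=\{\frac12,\frac32,\dots\}\cap[0,1+\sqrt d/h]$.
- A maximal $30h$-separated set $Z\subset B(0,1/2)$. It satisfies $|Z|\ge(60h)^{-d}$.

**States and transitions.** Fix an integer $T\ge0$. The states are an absorbing state $o$ and the vertices of a complete tree of height $T+1$. Leaves have height $0$ and move to $o$. Each internal vertex $s$ has children $s_{u,j}$, indexed by $u\in\{-1,1\}^d$ and $j\in J$, and
$$\mathcal P(s_{u,j}|s,a)=\kappa\,2^{-d}h\,\phi\big(\langle u,a\rangle/h-j\big).$$
Let $\mathbb E$ denote the uniform average over $u$. For each $u$, at most $\langle u,a\rangle_+/h+3/2$ of these probabilities are nonzero. Their total is therefore at most $\kappa(\mathbb E\langle u,a\rangle_++3h/2)\le\kappa$. The remaining mass goes to $o$.

**Costs.** An instance assigns a *center* $z_s\in Z$ to each internal vertex. The centers determine *signs*. The root has sign $+1$, and
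$$b_{s_{u,j}}=\begin{cases}+1,& jh>\langle u,z_s\rangle,\\-1,&\text{otherwise.}\end{cases}$$
The cost is $0$ at $o$ and $b_s\delta$ at a leaf $s$. At an internal vertex it is
$$c(s,a)=\delta-(1-b_s)\,\delta\,\phi\big(13-\|a-z_s\|/h\big).$$
This is nondecreasing in $\|a-z_s\|$. It equals $b_s\delta$ on $B(z_s,12h)$ and $\delta$ outside $B(z_s,14h)$.

Adding $\delta$ to every cost puts the costs in $[0,1]$ and shifts all action values by a constant. We work with the unshifted costs. Then $V^\pi(o)=0$, and every policy satisfies
$$|V^\pi|\le\frac{\delta}{1-\kappa}\le\frac{4\delta}3,\qquad|\gamma\mathcal PV^\pi|\le\frac\delta3. \tag{3.2}$$

**Lemma 3.1.** *Every instance satisfies (A) and (B).*

*Proof.* Only internal vertices $s$ need checking. For $v$ with $v(o)=0$, define
$$w_u(t)=\sum_{j\in J}\big[v(s_{u,j})\,\phi'(t/h-j)-v(s_{-u,j})\,\phi'(t/h+j)\big].$$
On $[-\sqrt d,\sqrt d]$, this is the piecewise linear interpolant of the values $v(s_{u,j})$ at $jh$ and $-v(s_{-u,j})$ at $-jh$. It is bounded by $\|v\|_\infty$ and is $(2\|v\|_\infty/h)$-Lipschitz. Since $\phi'$ is even and $u$ has the same law as $-u$,
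$$\nabla_a\mathcal Pv(s,a)=\tfrac\kappa2\,\mathbb E\big[w_u(\langle u,a\rangle)\,u\big]. \tag{3.3}$$
By the Cauchy–Schwarz inequality and $\mathbb E\langle u,e\rangle^2=\|e\|^2$, the function $\mathcal Pv(s,\cdot)$ is $(\kappa\|v\|_\infty/2)$-Lipschitz and $(\kappa\|v\|_\infty/h)$-smooth. For general $|v|\le1$, applying this to $v-v(o)$ proves (B).

The function $a\mapsto\phi(13-\|a-z_s\|/h)$ is continuously differentiable. Its radial and tangential second derivatives are bounded in absolute value by $h^{-2}$ and $h^{-2}/12$. By (3.2), $Q^\pi(s,\cdot)$ is thus smooth with constant $2\delta/h^2+4\kappa\delta/(3h)\le2/3+h/9\le1$. ∎

The next result shows that uniform stationarity forces a method to locate every center.

**Proposition 3.2.** *If $\pi$ is uniformly $\epsilon$-stationary, then $\|\pi(s)-z_s\|<12h$ at every internal vertex $s$.*

*Proof.* We use induction on the height of $s$. Each child $s'$ is either a leaf or satisfies the claim, so $c(s',\pi(s'))=b_{s'}\delta$. By (3.2),
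$$2\delta/3\le b_{s'}V^\pi(s')\le4\delta/3 .$$
Form $w_u$ with $v=V^\pi$. By the definition of the signs, $w_u\ge2\delta/3$ at each interpolation node to the right of $\langle u,z_s\rangle$. Likewise $w_u\le-2\delta/3$ at each node to its left.

Suppose that $\rho:=\|\pi(s)-z_s\|\ge12h$. Put $e=(\pi(s)-z_s)/\rho$, $X=\langle u,e\rangle$ and $W=w_u(\langle u,\pi(s)\rangle)$. If $\rho|X|>h$, both nodes adjacent to $\langle u,\pi(s)\rangle$ lie on the same side of $\langle u,z_s\rangle$ as that point does. Then $WX\ge\frac23\delta|X|$. If $\rho|X|\le h$, we still have $WX\ge-\frac43\delta|X|$. In both cases,
$$WX\ge\tfrac23\delta|X|-2\delta h/\rho .$$
Since $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, Hölder's inequality gives $\mathbb E|X|\ge3^{-1/2}>1/2$. Hence $\mathbb E[WX]>\delta/6$.

The cost is radially nondecreasing, so (3.3) yields $\langle\nabla_aQ^\pi(s,\pi(s)),e\rangle>\gamma\kappa\delta/12$. Testing the gap at $z_s-e/2\in\mathcal A$ gives $G^\pi(s)>\gamma\kappa\delta/24$. By (3.1), this contradicts (2.1). ∎

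### 3.2. The Number of Rounds

**Theorem 3.3.** *For all $d\ge1$, $\gamma\in(0,1)$ and $\Lambda\in[1,\infty]$,*
$$2N_{\rm ev}(\epsilon,\Lambda)\ge N_{\rm mod}(\epsilon,\Lambda)\ge\left(\frac1{1020}\min\Big\{\Big(\frac\gamma\epsilon\Big)^{1/2},\Big(\frac{\gamma\Lambda}\epsilon\Big)^{1/3}\Big\}\right)^d-1 .$$
*The bound remains valid if $\mathcal S$ is required to be finite and $\mathcal P$ is given to the method.*

*Proof.* It suffices to show that $T$ model rounds are not enough when $T+1<|Z|$.

First consider a deterministic method. Let $\sigma_1,\dots,\sigma_T$ be its queries and $\sigma_{T+1}$ its output. When $\sigma_t$ is submitted, choose the center of each vertex $s$ of height $t$ so that
$$\sigma_1(s),\dots,\sigma_t(s)\notin B(z_s,14h). \tag{3.4}$$
This is possible because the balls $B(z,14h)$, $z\in Z$, are disjoint and $t<|Z|$. All centers and signs at heights below $t$ are now fixed, and we answer truthfully there. At heights $t$ and above, we report the germ of the constant cost $\delta$. The kernel is the same in every instance.

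A vertex of height $k$ receives this constant answer in rounds $t\le k$, where it is correct by (3.4). All answers thus agree with the final instance. At the root, (3.4) and Proposition 3.2 show that the output is not uniformly $\epsilon$-stationary.

For randomized methods we use a standard direct product argument for decision trees (cf. [16]). Let $\Omega$ be the finite set of instances. For $F\subseteq\Omega$, let $W_k(F)$ be the largest number of members of $F$ solved by one deterministic $k$-round method. We have shown that $W_T(\Omega)\le|\Omega|-1$.

Take $m$ disjoint trees sharing the state $o$. We claim that a deterministic $k$-round method solves at most $\prod_iW_k(F_i)$ members of $F_1\times\dots\times F_m$. For $k=0$, this holds because the output is fixed and must succeed on each tree. For $k\ge1$, the first query splits each $F_i$ into classes $F_{i,y}$ according to the answer $y$ on tree $i$. By induction, the number solved is at most
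$$\sum_{y_1,\dots,y_m}\prod_iW_{k-1}(F_{i,y_i})=\prod_i\sum_yW_{k-1}(F_{i,y})\le\prod_iW_k(F_i).$$
On a uniformly random member of $\Omega^m$, any randomized $T$-round method therefore succeeds with probability at most $(1-1/|\Omega|)^m$. This is below $1/2$ for large $m$. ∎

Three consequences deserve mention. First, the bound is exponential in $d$ once $\epsilon$ is below an absolute constant times $\gamma$. It covers PMD and PDA with subproblems solved by first-order queries, and any rule for combining their iterates across states.

Second, the construction explains the two exponents. A well of radius $h$ can hide a value of order $h^2$. A general kernel turns this value into a slope of order $h^2$ at distance $h$ from the next center. A smooth kernel produces only a slope of order $\Lambda h^3$ there.

Third, the very large trees are not needed for an exponential bound against deterministic methods. Replace each level by $n=2^d|J|$ states that share one center and have the next lower level as their children. The same proof applies when $n(T+1)<|Z|$. For fixed $d\ge2$, it gives $\Omega(h^{1-d})$ rounds on $O(h^{-d})$ states.

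## 4. Policy Trapping for General Kernels

This section assumes only (A). Both methods confine the policy to shrinking regions. For a single function, trapping with a growing slope tolerance is due to Bubeck and Mikulincer [3] and was refined by Hollender and Zampetakis [7]. The new difficulty is that the trap at one state must survive the moves made at all other states.

### 4.1. The Model-Based Scheme

Call $\pi$ *$(\alpha,\theta)$-stable* if
$$\psi^\pi(s,a)\ge-\alpha\|a-\pi(s)\|-\theta\qquad\forall s\in\mathcal S,\ a\in\mathcal A .$$
Every policy is $(\alpha,H)$-stable for every $\alpha\ge0$.

We begin with a statewise version of Ekeland's principle [5]. Versions with vector-valued distances are known (e.g., [2]), and the principle was applied to uniqueness of optimal policies in [13]. The form we need has a short direct proof.

**Lemma 4.1.** *Let a menu contain $\pi$, and let $\beta>0$. There is a policy $\pi^+$, determined by $\pi$ and the values of $c$ and $\mathcal P$ on the menu, such that for all $s$ and $x\in M(s)$,*
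$$\beta\|\pi^+(s)-\pi(s)\|\le V^\pi(s)-V^{\pi^+}(s),\qquad\psi^{\pi^+}(s,x)\ge-\beta\|x-\pi^+(s)\|. \tag{4.1}$$

*Proof.* Starting from $\sigma_0=\pi$, run PMD on the menu with an unsquared distance:
$$\sigma_{k+1}(s)=\operatorname*{argmin}_{x\in M(s)}\big\{\psi^{\sigma_k}(s,x)+\beta\|x-\sigma_k(s)\|\big\}.$$
This uses $c$ and $\mathcal P$ only on the menu. The minimum is nonpositive, so Lemma 2.1 gives
$$\beta\|\sigma_{k+1}(s)-\sigma_k(s)\|\le V^{\sigma_k}(s)-V^{\sigma_{k+1}}(s). \tag{4.2}$$
The path at each state thus has finite length. As $M(s)$ is finite, $\sigma_k(s)$ is eventually equal to some $\pi^+(s)$.

The values $V^{\sigma_k}$ decrease to a bounded limit $V$. Dominated convergence gives $V(s)=c(s,\pi^+(s))+\gamma\mathcal PV(s,\pi^+(s))$, so $V=V^{\pi^+}$. Summing (4.2) proves the first inequality in (4.1). For fixed $s$ and large $k$, the minimum above is zero and $\sigma_k(s)=\pi^+(s)$. Letting $k\to\infty$ proves the second. ∎

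The next result shows that a search near the current policy improves stability over the whole action space.

**Proposition 4.2.** *Let $\pi$ be $(\alpha,\theta)$-stable with $\alpha>0$, and let $\beta:=2H\alpha\le h\le1$. Apply Lemma 4.1 with*
$$M(s)=\{\pi(s)\}\cup\big(X_h\cap B(\pi(s),\,3\theta/\alpha+4h)\big). \tag{4.3}$$
*Then $\pi^+$ is $(\beta,21Hh^2)$-stable.*

*Proof.* Let $D=\sup(V^\pi-V^{\pi^+})$. By (4.1), $\|\pi^+(s)-\pi(s)\|\le D/\beta$ for all $s$. Stability and Lemma 2.1 give $D\le H(\alpha D/\beta+\theta)=D/2+H\theta$. Therefore
$$D\le2H\theta,\qquad\|\pi^+(s)-\pi(s)\|\le\theta/\alpha .$$
Fix $s$ and $a$, and put $\rho=\|a-\pi^+(s)\|$. If $\rho\ge2\theta/\alpha$, then, using $1+\gamma H=H$,
$$\psi^{\pi^+}(s,a)\ge\psi^\pi(s,a)-\gamma D\ge-\alpha\rho-2\theta-2\gamma H\theta=-\alpha\rho-2H\theta\ge-\beta\rho .$$
If $\rho<2\theta/\alpha$, then $\|a-\pi(s)\|\le3\theta/\alpha$. The net point that Lemma 2.3 provides for $(\pi^+,s,a)$ then belongs to $M(s)$. By (4.1),
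$$\psi^{\pi^+}(s,a)\ge-\beta(\rho+4h)-17Hh^2\ge-\beta\rho-21Hh^2.\qquad∎$$

Each application multiplies the slope tolerance by $2H$. We therefore shrink the mesh doubly exponentially, so that only $O(\log\log(1/\epsilon))$ stages are needed.

> **Algorithm 1. Policy trapping with model rounds**
>
> Set $\eta=\epsilon/(16\sqrt H)$, $K=\lceil\log_2\log_2(1/\eta)\rceil$, $\alpha_k=\eta(2H)^{k-K}$, $\theta_0=H$ and $\pi_0\equiv0$.
>
> For $k=1,\dots,K$:
> 1. Set $h_k=\max\{\eta,\sqrt\eta\,2^{-2^{k-1}}\}$ and $\theta_k=21Hh_k^2$.
> 2. Query the menu (4.3) with $(\pi,\alpha,\theta,h)=(\pi_{k-1},\alpha_{k-1},\theta_{k-1},h_k)$.
> 3. Let $\pi_k$ be the policy of Lemma 4.1 with $\beta=\alpha_k$.
>
> Return $\pi_K$.

**Theorem 4.3.** *Algorithm 1 returns a uniformly $\epsilon$-stationary policy, and*
$$N_{\rm mod}(\epsilon,\infty)\le\Big(C\,\epsilon^{-1/2}\,[\log(2/\epsilon)]^{\log_2(2H)}\Big)^d .$$
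*In particular, $N_{\rm mod}(\epsilon,\infty)=\tilde\Theta(\epsilon^{-d/2})$ for fixed $d$ and $\gamma$.*

*Proof.* Since $\alpha_k\le\eta\le h_k$, Proposition 4.2 shows inductively that $\pi_k$ is $(\alpha_k,\theta_k)$-stable. The choice of $K$ gives $h_K=\eta$. Lemma 2.2(b) with $\ell=\sqrt{\theta_K}$ then yields
$$G^{\pi_K}(s)\le2\eta+3\sqrt{21H}\,\eta\le\epsilon .$$

The first stage uses at most $1+2(6/\sqrt\eta)^d$ rounds. For $k<K$, the maximum defining $h_k$ is attained by its second term. Hence $h_{k-1}^2\le\sqrt\eta\,h_k$ for $2\le k\le K$. By Lemma 2.3, stage $k\ge2$ uses at most
$$1+2\Big(9+\frac{6\theta_{k-1}}{\alpha_{k-1}h_k}\Big)^d\le3\Big(\frac{135H\,(2H)^{K-k+1}}{\sqrt\eta}\Big)^d$$
rounds. Sum this geometric series and use $(2H)^{K-1}\le[\log_2(1/\eta)]^{\log_2(2H)}$. The last assertion follows from Theorem 3.3. ∎

Algorithm 1 uses no derivatives. If $\mathcal P$ is known, one evaluation round at $(\sigma,\sigma)$ reveals $V^\sigma$ and hence $c(s,\sigma(s))$ for all $s$. With a known kernel, the complexity is therefore $\tilde\Theta(\epsilon^{-d/2})$ in evaluation rounds as well.

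### 4.2. The Model-Free Scheme

Lemma 4.1 takes an unbounded number of steps on stored data, which evaluation rounds cannot reproduce directly. We instead allow each state one move per scale.

> **Algorithm 2. Policy trapping with evaluation rounds**
>
> Set $\nu=\log_2(1+\gamma)$, $h=\epsilon^{(1+\nu)/2}/(60H)$, $K=\lceil\log_2(4/\epsilon)\rceil$ and $\ell_k=2(2+4h)^{-k}$.
>
> Let $\pi_0$ be the policy of Lemma 2.4(b), and set $\Delta_0=18H^2h^2$.
>
> For $k=0,\dots,K-1$:
> 1. Let $x(s)$ minimize $\psi^{\pi_k}(s,\cdot)$ over $X_{h\ell_{k+1}}\cap B(\pi_k(s),(1+4h)\ell_{k+1})$.
> 2. Set $\pi_{k+1}(s)=x(s)$ if $\psi^{\pi_k}(s,x(s))\le-\frac{1-\gamma}2\Delta_k$, and $\pi_{k+1}(s)=\pi_k(s)$ otherwise.
> 3. Set $\Delta_{k+1}=\frac{1+\gamma}2\Delta_k+17Hh^2\ell_{k+1}^2$.
>
> Return $\pi_K$.

**Theorem 4.4.** *Algorithm 2 returns a uniformly $\epsilon$-stationary policy, and*
$$N_{\rm ev}(\epsilon,\infty)\le C^d\,\epsilon^{-(1+\log_2(1+\gamma))d/2}\log(2/\epsilon).$$

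*Proof.* We show by induction that every policy $\sigma$ with $\sup_s\|\sigma(s)-\pi_k(s)\|\le\ell_k$ satisfies
$$V^\sigma\ge V^{\pi_k}-\Delta_k. \tag{4.4}$$
For $k=0$ this is (2.2). Let $\sigma$ be within $\ell_{k+1}$ of $\pi_{k+1}$. It is then within $(2+4h)\ell_{k+1}=\ell_k$ of $\pi_k$, so (4.4) applies to it. If state $s$ moves in Step 2, Lemma 2.1 gives
$$V^{\pi_{k+1}}(s)\le V^{\pi_k}(s)-\tfrac{1-\gamma}2\Delta_k\le V^\sigma(s)+\tfrac{1+\gamma}2\Delta_k .$$
If $s$ stays, Lemma 2.3 gives $\psi^{\pi_k}(s,\sigma(s))\ge-\frac{1-\gamma}2\Delta_k-17Hh^2\ell_{k+1}^2$. Hence
$$V^\sigma(s)\ge Q^{\pi_k}(s,\sigma(s))-\gamma\Delta_k\ge V^{\pi_k}(s)-\Delta_{k+1}\ge V^{\pi_{k+1}}(s)-\Delta_{k+1}.$$
This completes the induction.

Apply (4.4) to policies that differ from $\pi_K$ at one state. The last part of Lemma 2.1 shows that $\psi^{\pi_K}(s,a)\ge-\Delta_K$ whenever $\|a-\pi_K(s)\|\le\ell_K$. Since $\ell_{k+1}\le2^{-k}$ and $\frac{1+\gamma}2\ge\frac12$, Step 3 gives $\Delta_K\le86H^2h^2(\frac{1+\gamma}2)^K$. By Lemma 2.2(b),
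$$G^{\pi_K}(s)\le86H^2h^2(1+\gamma)^K(1+2h)^K+\ell_K\le\epsilon,$$
because $(1+\gamma)^K\le8\epsilon^{-\nu}$, $(1+2h)^K\le2$ and $\ell_K\le\epsilon/2$.

Each iteration takes at most $1+2(9+2/h)^d$ rounds. Adding the cost of Lemma 2.4(b) proves the bound. ∎

## 5. Proximal Menus for Smooth Kernels

We now assume (B) with $\Lambda<\infty$ and use only evaluation rounds.

### 5.1. The Algorithmic Scheme

The method starts with a coarse global search and continues with descent, as Vavasis [17] did for a single function. After the global search, any further improvement of the policy changes $Q(s,\cdot)$ by a function with small gradient and curvature. Each state prepares for all such changes in advance by solving a family of proximal problems. The use of a grid of quadratics to represent smooth functions is familiar from max-plus approximation [1].

> **Algorithm 3. The proximal menu method**
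>
> **Input:** $\lambda\in(0,1]$. Set $h=\frac1{6H}\sqrt{\lambda/\Lambda}$ and $r=\min\{\frac\epsilon{32\lambda},\frac1{\Lambda H}\}$. Let $Z$ be a maximal $r$-separated subset of $B(0,3/2)$.
>
> 1. Compute $\hat\pi$ by Lemma 2.4(b).
> 2. At every state $s$, in parallel, define $F_z=Q^{\hat\pi}(s,\cdot)+\frac\lambda2\|\cdot-z\|^2$ and set $x_z=\hat\pi(s)$ for all $z\in Z$. While some $z$ has $\operatorname{gap}(F_z,x_z)>\epsilon/2$:
>     - query $y=\operatorname{proj}(x_z-\nabla F_z(x_z)/2)$;
>     - for every $z'\in Z$ with $F_{z'}(y)<F_{z'}(x_{z'})$, replace $x_{z'}$ by $y$.
> 3. Apply Lemma 2.4(a) to $M(s)=\{\hat\pi(s)\}\cup\{x_z:z\in Z\}$ with $\pi_0=\hat\pi$ and $\eta=\lambda r^2$. Call the result $\pi'$.
> 4. At every $s$, let $a$ minimize $Q^{\pi'}(s,\cdot)$ over $M(s)$. Put $g=Q^{\pi'}(s,\cdot)-Q^{\hat\pi}(s,\cdot)$ and $\zeta=a-\nabla g(a)/\lambda$. Let $z\in Z$ be nearest to $\zeta$, and return $\pi(s)=x_z$.

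The functions $F_z$ are fixed throughout Step 2, so the states do not interact there.

**Lemma 5.1.** *Step 2 ends at all states within $1+256|Z|\lambda/\epsilon^2$ rounds. At its end, each $x_z$ minimizes $F_z$ over $M(s)$, and $\operatorname{gap}(F_z,x_z)\le\epsilon/2$.*

*Proof.* Each $F_z$ is $2$-smooth. By Lemma 2.2(a), every pass lowers $\sum_zF_z(x_z)$ by at least $\epsilon^2/64$. By (2.2),
$$F_z(\hat\pi(s))-\min_{\mathcal A}F_z\le18Hh^2+\tfrac\lambda2\big(\tfrac52\big)^2\le4\lambda ,$$
which bounds the number of passes. At all times $x_z$ minimizes $F_z$ over the points queried in this step, and these include the final menu. ∎

### 5.2. Stationarity and Complexity

**Proposition 5.2.** *Algorithm 3 returns a uniformly $\epsilon$-stationary policy.*

*Proof.* By Lemma 2.4, $0\le V^{\hat\pi}-V^{\pi'}\le18H^2h^2=\lambda/(2\Lambda)$. Fix $s$. By (B), the function $g=\gamma\mathcal P(V^{\pi'}-V^{\hat\pi})(s,\cdot)$ is $(\lambda/2)$-Lipschitz and $(\lambda/2)$-smooth. In particular $\|\zeta\|\le3/2$, so $\|z-\zeta\|\le r$.

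Write $f=Q^{\hat\pi}(s,\cdot)$ and $b=x_z=\pi(s)$. The inequality $F_z(b)\le F_z(a)$ and the smoothness of $g$ give
$$f(b)-f(a)\le-\lambda\langle a-z,b-a\rangle-\tfrac\lambda2\|b-a\|^2,$$
$$g(b)-g(a)\le\lambda\langle a-\zeta,b-a\rangle+\tfrac\lambda4\|b-a\|^2 .$$
Adding them and using the choice of $a$, we obtain
$$0\le Q^{\pi'}(s,b)-Q^{\pi'}(s,a)\le\lambda r\|b-a\|-\tfrac\lambda4\|b-a\|^2\le\lambda r^2. \tag{5.1}$$
It follows that $\|b-a\|\le4r$. Consequently,
$$\|\nabla_aQ^{\pi'}(s,b)-\nabla F_z(b)\|=\|\nabla g(b)-\lambda(b-z)\|\le\tfrac{3\lambda}2\|b-a\|+\lambda\|z-\zeta\|\le7\lambda r. \tag{5.2}$$

It remains to pass from $Q^{\pi'}$ to $Q^\pi$. Step 3 and the choice of $a$ give $-\lambda r^2\le\psi^{\pi'}(s,a)\le0$. With (5.1), this shows that $|\psi^{\pi'}(s,\pi(s))|\le\lambda r^2$ at every state. Lemma 2.1 gives $\|V^\pi-V^{\pi'}\|_\infty\le H\lambda r^2$, and (B) then gives
$$\|\nabla_aQ^\pi(s,b)-\nabla_aQ^{\pi'}(s,b)\|\le\Lambda H\lambda r^2\le\lambda r. \tag{5.3}$$
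Since $\mathcal A$ has diameter $2$, Lemma 5.1, (5.2) and (5.3) yield $G^\pi(s)\le\epsilon/2+16\lambda r\le\epsilon$. ∎

**Theorem 5.3.** *For every $\Lambda\in[1,\infty)$ and $\lambda\in(0,1]$,*
$$N_{\rm ev}(\epsilon,\Lambda)\le C^d\Big[\Big(\frac\Lambda\lambda\Big)^{d/2}+\Big(\Lambda+\frac\lambda\epsilon\Big)^d\Big(1+\frac\lambda{\epsilon^2}\Big)\Big]\log\frac{2\Lambda}{\lambda\epsilon}. \tag{5.4}$$
*In particular:*

*(a) $N_{\rm ev}(\epsilon,\Lambda)\le(C\Lambda)^d\,\epsilon^{-d/3-4/9}\log(2\Lambda/\epsilon)$.*

*(b) If $\Lambda\le\epsilon^{-1/2}$, then $N_{\rm ev}(\epsilon,\Lambda)\le C^d(\Lambda/\epsilon)^{d/3}\,\epsilon^{-3/2}\log(2/\epsilon)$.*

*Proof.* Step 1 contributes the first term of (5.4). We have $|Z|\le(4/r)^d$, and Step 4 takes $O(|Z|)$ rounds. Lemmas 5.1 and 2.4(a) then bound the cost of Steps 2–4 by the second term.

For (a), take $\lambda=\epsilon^{2/3+8/(9d)}$, so that $\lambda^{-d/2}=\epsilon^{-d/3-4/9}$. If $d\ge3$, then $\lambda\ge\epsilon$ and
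$$(\lambda/\epsilon)^d\,\lambda/\epsilon^2\le\epsilon^{-d/3+8/9}\,\epsilon^{-4/3}=\epsilon^{-d/3-4/9}.$$
If $d=1$ or $2$, then $\lambda\le\epsilon$, and $\lambda/\epsilon^2$ equals $\epsilon^{-4/9}$ or $\epsilon^{-8/9}$, respectively. In each case this is at most $\epsilon^{-d/3-4/9}$.

For (b), take $\lambda=\Lambda^{1/3}\epsilon^{2/3}\le1$. Then $(\Lambda/\lambda)^{1/2}=\lambda/\epsilon=(\Lambda/\epsilon)^{1/3}\ge\Lambda$, and $\lambda/\epsilon^2\le\epsilon^{-3/2}$. ∎

For fixed $\Lambda$, Theorems 3.3 and 5.3(a) place the optimal exponent in $[d/3,\ d/3+4/9]$. This interval lies strictly below $d/2$ when $d\ge3$, and strictly above $2$ when $d\ge7$. Part (b) shows that the factor $(\Lambda/\epsilon)^{d/3}$ in the lower bound is correct up to $C^d$ and a power of $\epsilon$ independent of $d$. This holds over the whole range $1\le\Lambda\le\epsilon^{-1/2}$, at the end of which that factor becomes $\epsilon^{-d/2}$.

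## 6. Concluding Remarks

The state-dependent index in the stationarity guarantee of [8] cannot be removed at a dimension-free cost. Under smoothness of the action values alone, a uniformly stationary policy takes $\tilde\Theta(\epsilon^{-d/2})$ model rounds, as many as a globally optimal one. Smoothness of the kernel lowers the exponent to $d/3+O(1)$ for both kinds of oracle.

Three gaps remain. We do not know whether the logarithmic factor in Theorem 4.3 is necessary. For smooth kernels, the exponent is determined only up to the additive term $4/9$. For unknown general kernels with evaluation rounds, we have not decided whether the exponent must depend on $\gamma$, as it does in Theorem 4.4. Finally, our upper bounds count exact oracle rounds and do not address sampling error or the representation of policies.
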